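\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\ConPP}{\mathtt{ConPP}}
\newcommand{\ConPD}{\mathtt{ConPD}}
\newcommand{\ConGP}{\mathtt{ConGP}}

\title{A Short Proof of the Concatenation Theorems\\ for Gradient Descent Stepsize Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the concatenation theorems of Zhang and Jiang. On smooth convex functions, these theorems yield stepsize schedules of every length $n$ with rate $O(n^{-\log_2(1+\sqrt2)})$ for the objective value or the squared gradient norm. We attach an affine function to each block of steps and read the certificate of the block as a bound on the value of this function at a midpoint. Three one-line identities for affine functions then replace the algebra of the earlier proofs. The classes of schedules, the joining steps and the tight bounds are unchanged. We also derive the asymptotic constant $0.4239$, originally supported by a long floating-point computation, from schedules with at most three steps.
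\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a convex function with an $L$-Lipschitz gradient and a minimizer $\x_\star$. We study gradient descent,
\begin{equation}\label{eq:gd}
\x_{i+1}=\x_i-\frac{h_i}{L}\nabla f(\x_i),\qquad i=0,\dots,n-1,
\end{equation}
with a stepsize schedule (SS) $h=(h_0,\dots,h_{n-1})$ that is chosen before $f$ is seen.

Constant stepsizes reduce the objective gap at the rate $O(1/n)$. The performance estimation framework of Drori and Teboulle~\cite{DT} and Taylor et al.~\cite{THG} turned the analysis of an SS into a search for a nonnegative combination of interpolation inequalities. Das Gupta et al.~\cite{DVR} used it to optimize SSs numerically, and Teboulle and Vaisbourd~\cite{TV} gave an elementary tight analysis of an increasing SS. Altschuler and Parrilo~\cite{AP} and Grimmer et al.~\cite{GSW23} then showed that long steps improve the order of convergence. The silver SS of~\cite{AP}, analyzed by recursively gluing certificates, has rate $O(n^{-\varrho})$ for $n=2^l-1$, where $\varrho=\log_2(1+\sqrt2)$. This exponent is now known to be optimal~\cite{YL,JH}.

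Zhang and Jiang~\cite{ZJ} and, independently, Grimmer, Shu and Wang~\cite{GSW} reached every $n$ by \emph{concatenation}, that is, by joining two SSs with one suitable step. The main result of~\cite{ZJ} consists of three such rules, $\ConPP$, $\ConPD$ and $\ConGP$, and of the guarantees for the SSs $h_\bullet^{(n)}$ and $h_\blacktriangle^{(n)}$ built from them. These two SSs satisfy, respectively, the tight bounds
\begin{equation}\label{eq:main}
f(\x_n)-f(\x_\star)\le \eta_n\,\frac L2\|\x_0-\x_\star\|^2,
\qquad
\frac1{2L}\|\nabla f(\x_n)\|^2\le \eta_n\bigl(f(\x_0)-f(\x_\star)\bigr),
\end{equation}
where $\eta_n=(1+2\sum_i h_i)^{-1}=O(n^{-\varrho})$. Subject to a numerical observation, \cite{ZJ} also obtains $\eta_n\le(0.4239+o(1))n^{-\varrho}$. The proofs of the rules in~\cite{ZJ,GSW}, and of their strongly convex extension~\cite{ZJ2}, add up inequalities that are quadratic in the iterates and gradients, and verify by expansion that the coefficients match.

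We prove the three rules under their original hypotheses, and deduce~\eqref{eq:main} with the constant $0.4239$. The idea is as follows. A block of steps that moves $\x$ to $\x'$ comes with an affine function $\ell$ whose gradient is $\x-\x'$. Its certificate is a lower bound on the value of $\ell$ at the midpoint of $\x$ and $\x'$. Such midpoint values add along a trajectory, they are averages of two endpoint values, and they transform simply under dilation. Additivity and averaging give $\ConPP$ and $\ConGP$. Additivity and dilation give $\ConPD$. Neither the minimizer nor any inner product appears in these three arguments.

Several ingredients are borrowed. The coordinates $(\y_i,\hat f_i)$ used below come from viewing $f$ as a Moreau envelope; see Wang et al.~\cite{WMYZ} for silver steps in the proximal setting. The closest formulation to ours is that of Grimmer, Shu and Wang~\cite[Section~2.3]{GSWr}, who write the certificate and the joining step of the symmetric rule in these coordinates. The midpoint value is also the minimum of an estimate function in the sense of Nesterov~\cite{Nes}.

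Section~\ref{sec:affine} expresses two classes of SSs through affine functions, and Section~\ref{sec:concat} proves $\ConPP$ and $\ConPD$. Sections~\ref{sec:dp} and~\ref{sec:grad} treat the objective value and the gradient norm. Section~\ref{sec:compare} compares the argument with earlier proofs, and Section~\ref{sec:con} concludes. The appendices concern only the size of the asymptotic constants.

\paragraph{Notation.}
Replacing $f$ by $f/L$ does not change the iterates, so we take $L=1$ from now on. We write $f_i=f(\x_i)$ and $\g_i=\nabla f(\x_i)$, also for $i=\star$, where $\g_\star=\mathbf 0$. SSs have nonnegative entries and may be empty. Parentheses, as in $(h_a,\alpha,h_b)$, denote concatenation. We set $\sigma=1+\sqrt2=2^\varrho$ and
\[
A(h)=\one^Th+1,\qquad W(h)=2(\one^Th)+1.
\]

\section{An Affine View of SSs}\label{sec:affine}

\subsection{Preliminaries}

For each index $i$, define
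\[
\y_i=\x_i-\g_i,\qquad
\hat f_i=f_i-\tfrac12\|\g_i\|^2,\qquad
\ell_i(\z)=\hat f_i+\langle\g_i,\z-\y_i\rangle,\qquad
E_i(s)=\hat f_i+\tfrac s2\|\g_i\|^2 .
\]
For $u=(u_0,\dots,u_n)$, let $\ell_u=\sum_iu_i\ell_i$. When $u\ge0$, we call this affine function a \emph{model of mass} $\one^Tu$. Convexity and smoothness enter only through the next lemma.

\begin{lemma}\label{lem:model}
For all indices $i,j$, including $\star$, we have $\ell_i(\y_j)\le\hat f_j$. Hence a model $\ell$ of mass $T$ satisfies $\ell(\y_j)\le T\hat f_j$.
\end{lemma}

\begin{proof}
Written out, the claim is $f_i+\langle\g_i,\x_j-\x_i\rangle+\frac12\|\g_i-\g_j\|^2\le f_j$. This is the textbook inequality for convex functions with a $1$-Lipschitz gradient~\cite[Theorem~2.1.5]{Nes}.
\end{proof}

For a point $\x$ and an affine function $\ell$, define the \emph{midpoint value}
\[
M(\x,\ell)=\ell\bigl(\x-\tfrac12\nabla\ell\bigr)=\ell(\x)-\tfrac12\|\nabla\ell\|^2 .
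\]
For example,
\begin{equation}\label{eq:single}
M(\x_i,\ell_i)=f_i,\qquad M(\y_i,t\ell_i)=tE_i(-t).
\end{equation}

\begin{lemma}[Additivity, averaging and dilation]\label{lem:M}
For affine functions $\ell,\ell'$, points $\x,\y$ and $\lambda\in\R$,
\begin{subequations}
\begin{align}
M(\x,\ell+\ell')&=M(\x,\ell)+M(\x-\nabla\ell,\ell'),\label{eq:add}\\
M(\x,\ell)&=\tfrac12\ell(\x)+\tfrac12\ell(\x-\nabla\ell),\label{eq:avg}\\
M(\y+\lambda(\x-\y),\lambda\ell)&=\lambda^2M(\x,\ell)-\lambda(\lambda-1)\ell(\y).\label{eq:dil}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
For~\eqref{eq:add}, use $\ell'(\x-\nabla\ell)=\ell'(\x)-\langle\nabla\ell,\nabla\ell'\rangle$. Identity~\eqref{eq:avg} holds because $\ell$ is affine. For~\eqref{eq:dil}, use $\ell(\y+\lambda(\x-\y))=\lambda\ell(\x)-(\lambda-1)\ell(\y)$.
\end{proof}

\subsection{Dominant and Primitive SSs}

We recall two classes from~\cite[Definitions~2.4, 2.5 and~2.7]{ZJ}. The quantity denoted there by $Q_{i,\star}$ is $\ell_i(\x_\star)-f_\star$.

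\begin{definition}\label{def:classes}
For $h\in\R_+^n$ and $u\in\R_+^{n+1}$, put
\[
D(u)=\tfrac12\|\x_0-\x_\star\|^2+\sum_{i=0}^nu_i\bigl(\ell_i(\x_\star)-f_\star\bigr)-(\one^Tu)(f_n-f_\star).
\]
The SS $h$ is \emph{dominant} if, for some $u\ge0$ with $\one^Tu=W(h)$,
\[
D(u)\ge\tfrac12\Bigl\|\x_0-\x_\star-\sum_{i=0}^nu_i\g_i\Bigr\|^2\quad\text{for all }(f,\x_0).
\]
It is \emph{primitive} if, with $u=(h,0)$ and $A=A(h)$,
\[
D(u)\ge\tfrac12\|\x_n-\x_\star\|^2+\tfrac12A(A-1)\|\g_n\|^2\quad\text{for all }(f,\x_0).
\]
\end{definition}

Both conditions are lower bounds on a midpoint value.

\begin{proposition}\label{prop:forms}
An SS $h\in\R_+^n$ is dominant if and only if, for some $u\ge0$ with $\one^Tu=W(h)$,
\begin{equation}\label{eq:D}
M(\x_0,\ell_u)\ge W(h)f_n\quad\text{for all }(f,\x_0).
\end{equation}
With $A=A(h)$, it is primitive if and only if
\begin{equation}\label{eq:P}
M(\x_0,\ell_{(h,1+t)})\ge(A+t)E_n(A-t)\quad\text{for all }(f,\x_0).
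\end{equation}
Here $t$ is any real number, and the condition does not depend on its choice.
\end{proposition}

\begin{proof}
Since $\ell_u(\x_\star)=\ell_u(\x_0)-\langle\nabla\ell_u,\x_0-\x_\star\rangle$, we have
\[
D(u)=\tfrac12\|\x_0-\x_\star-\nabla\ell_u\|^2+M(\x_0,\ell_u)-(\one^Tu)f_n .
\]
This gives the first claim. As $\x_0-\nabla\ell_{(h,0)}=\x_n$, it also shows that primitivity means $M(\x_0,\ell_{(h,0)})\ge AE_n(A)-f_n$. By~\eqref{eq:add} and~\eqref{eq:single}, changing the last coefficient from $0$ to $1$ adds $f_n$ to the left side, and changing it from $1$ to $1+t$ adds $tE_n(-t)$. Finally, $AE_n(A)+tE_n(-t)=(A+t)E_n(A-t)$.
\end{proof}

\begin{example}\label{ex:empty}
The empty SS is primitive: for $t=0$, both sides of~\eqref{eq:P} equal $f_0$. Every primitive SS is dominant: for $t=A-1$, condition~\eqref{eq:P} is~\eqref{eq:D} with $u=(h,A)$.
\end{example}

\begin{theorem}[Objective bound]\label{thm:dom}
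A dominant SS $h\in\R_+^n$ satisfies $f_n-f_\star\le\frac1{2W(h)}\|\x_0-\x_\star\|^2$, and this bound is attained.
\end{theorem}

\begin{proof}
We have $D(u)\ge0$, and $\ell_i(\x_\star)\le f_\star$ by Lemma~\ref{lem:model}. This proves the bound. For equality we use the standard Huber example~\cite{DT}. Let $w\ge A(h)$, $\|\x_0\|=1$ and
\begin{equation}\label{eq:huber}
f(\x)=\begin{cases}\|\x\|/w-1/(2w^2),&\|\x\|\ge1/w,\\ \|\x\|^2/2,&\|\x\|<1/w.\end{cases}
\end{equation}
The iterates are $\x_i=(1-\sum_{j<i}h_j/w)\x_0$, all of norm at least $1/w$. For $w=W(h)$ this gives $f_n-f_\star=1/(2w)$.
\end{proof}

\section{Concatenation Rules}\label{sec:concat}

The following are Theorems~3.1 and~3.2 of~\cite{ZJ}.

\begin{theorem}[Two primitive SSs]\label{thm:PP}
Let $h_a$ and $h_b$ be primitive, with $A=A(h_a)$ and $B=A(h_b)$. Let $t$ be the positive root of
\begin{equation}\label{eq:tPP}
(A-t)(B-t)=2t^2 .
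\end{equation}
Then $\ConPP(h_a,h_b)=(h_a,1+t,h_b)$ is primitive.
\end{theorem}

\begin{theorem}[A primitive and a dominant SS]\label{thm:PD}
Let $h_a$ be primitive and $h_d$ dominant, with $A=A(h_a)$ and $W=W(h_d)$. Let $t$ be the positive root of
\begin{equation}\label{eq:tPD}
(A-t)W=2t^2 .
\end{equation}
Then $\ConPD(h_a,h_d)=(h_a,1+t,h_d)$ is dominant.
\end{theorem}

Each equation has exactly one positive root, and it lies in $(0,A)$. Explicitly, the two joining steps are
\[
1+\frac{\sqrt{(A+B)^2+4AB}-A-B}{2}
\qquad\text{and}\qquad
1+\frac{\sqrt{W^2+8AW}-W}{4}.
\]
These are the steps $\varphi(\one^Th_a,\one^Th_b)$ and $\psi(\one^Th_a,\one^Th_d)$ of~\cite{ZJ}. The proofs do not use the radicals.

\begin{example}\label{ex:silver}
On two empty SSs, $\ConPP$ gives $(\sqrt2)$ and $\ConPD$ gives $(3/2)$. If $h_a=h_b$ in Theorem~\ref{thm:PP}, then $t=(\sqrt2-1)A$, so $A(h)$ is multiplied by $\sigma$. Repeating this from the empty SS gives the silver SS of~\cite{AP}.
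\end{example}

In the proofs, the first block runs from $\x_0$ to $\x_n$ and the second from $\x_{n+1}$ to $\x_m$. The joining step reads
\[
\x_{n+1}=\y_n-t\g_n .
\]
Proposition~\ref{prop:forms} applies to the second block with $\x_{n+1}$ as the initial point.

\subsection{Proof of Theorem~\ref{thm:PP}}

We first show that a joining step followed by a primitive block raises the parameter of $E$ without raising its value.

\begin{lemma}[Decrease across a primitive block]\label{lem:descent}
Let $h_b$ be primitive with $B=A(h_b)$, and let $s,t>0$ satisfy $s(B-t)=2t^2$. For any $h_a\in\R_+^n$, gradient descent with $(h_a,1+t,h_b)\in\R_+^m$ satisfies
\[
E_m(s+2B+2t)\le E_n(s).
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the model with coefficients $(h_b,1)$ on $\ell_{n+1},\dots,\ell_m$. It has mass $B$ and gradient $\x_{n+1}-\y_m$, and $M(\x_{n+1},\ell)\ge BE_m(B)$ by~\eqref{eq:P}. The model $t\ell_n+\ell$ therefore has mass $B+t$ and gradient $\y_n-\y_m$, and
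\begin{equation}\label{eq:key}
tE_n(-t)+BE_m(B)\ \le\ M(\y_n,t\ell_n+\ell)\ \le\ \tfrac12(B+t)(\hat f_n+\hat f_m).
\end{equation}
The left inequality is additivity~\eqref{eq:add} with~\eqref{eq:single}. The right one is averaging~\eqref{eq:avg} with Lemma~\ref{lem:model}. Doubling and rearranging gives
\[
(B-t)\hat f_m+B^2\|\g_m\|^2\le(B-t)\hat f_n+t^2\|\g_n\|^2 .
\]
Divide by $B-t>0$, and note that $\frac{2t^2}{B-t}=s$ and $\frac{2B^2}{B-t}=s+2(B+t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PP}]
Let $h_c=(h_a,1+t,h_b)$ and $C=A(h_c)=A+B+t$. By~\eqref{eq:tPP}, Lemma~\ref{lem:descent} applies with $s=A-t$ and gives $E_n(A-t)\ge E_m(C+B)$. By additivity and~\eqref{eq:P} for the two blocks,
\begin{align*}
M(\x_0,\ell_{(h_c,1)})&\ge(A+t)E_n(A-t)+BE_m(B)\\
&\ge(C-B)E_m(C+B)+BE_m(B)=CE_m(C).
\end{align*}
This is~\eqref{eq:P} for $h_c$ with parameter $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:PD}}

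Here we dilate the second block about $\y_n$.

\begin{proof}[Proof of Theorem~\ref{thm:PD}]
Let $h_e=(h_a,1+t,h_d)$ and $\lambda=A/t>1$. Equation~\eqref{eq:tPD} says $(\lambda-1)W=2t$. Hence $\lambda(\lambda-1)W=2A$ and
\begin{equation}\label{eq:mass}
W(h_e)=2A+2t+W=2A+\lambda W=\lambda^2W .
\end{equation}
Let $u$ be the vector in~\eqref{eq:D} for $h_d$, and let $\ell$ be the model with coefficients $u$ on $\ell_{n+1},\dots,\ell_m$. It has mass $W$, and $M(\x_{n+1},\ell)\ge Wf_m$.

Put $u'=(h_a,1+A,\lambda u)\ge0$. This vector does not depend on $(f,\x_0)$, and $\one^Tu'=W(h_e)$ by~\eqref{eq:mass}. Note that
\[
\x_0-\nabla\ell_{(h_a,1+A)}=\y_n-A\g_n=\y_n+\lambda(\x_{n+1}-\y_n).
\]
Additivity~\eqref{eq:add} and dilation~\eqref{eq:dil} thus give
\begin{align*}
M(\x_0,\ell_{u'})&=M(\x_0,\ell_{(h_a,1+A)})+\lambda^2M(\x_{n+1},\ell)-\lambda(\lambda-1)\ell(\y_n)\\
&\ge2A\hat f_n+\lambda^2Wf_m-\lambda(\lambda-1)W\hat f_n=W(h_e)f_m .
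\end{align*}
The first term was bounded by~\eqref{eq:P} with parameter $A$, and the last by Lemma~\ref{lem:model}. This is~\eqref{eq:D} for $h_e$.
\end{proof}

\section{SSs for the Objective Value}\label{sec:dp}

\subsection{Recursive Construction}

The SSs of~\cite{ZJ} choose the best split at every length.

\begin{definition}\label{def:dp}
Let $h_\circ^{(0)}$ and $h_\bullet^{(0)}$ be empty. For $n\ge1$, let $h_\circ^{(n)}$ and $h_\bullet^{(n)}$ be any maximizers of $\one^Th$ over, respectively,
\[
\bigl\{\ConPP(h_\circ^{(k)},h_\circ^{(n-1-k)}):0\le k<n\bigr\}
\quad\text{and}\quad
\bigl\{\ConPD(h_\circ^{(k)},h_\bullet^{(n-1-k)}):0\le k<n\bigr\}.
\]
\end{definition}

\begin{theorem}\label{thm:finite}
For every $n\ge0$, the SS $h_\circ^{(n)}$ is primitive and $h_\bullet^{(n)}$ is dominant. Both satisfy the tight bound of Theorem~\ref{thm:dom}.
\end{theorem}

\begin{proof}
Use Example~\ref{ex:empty}, Theorems~\ref{thm:PP} and~\ref{thm:PD}, and induction on $n$.
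\end{proof}

\subsection{Asymptotic Rate}\label{sec:rate}

As in~\cite{LCJW}, we index by $N=n+1$, which is additive under concatenation. Put
\[
U_N=A(h_\circ^{(N-1)}),\qquad W_N=W(h_\bullet^{(N-1)}),\qquad
\bar\nu_\circ=\liminf_{N\to\infty}\frac{U_N}{N^\varrho},\qquad
\bar\nu_\bullet=\liminf_{N\to\infty}\frac{W_N}{2N^\varrho}.
\]
Equivalently, $\bar\nu_\circ$ and $\bar\nu_\bullet$ are the lower limits of $\one^Th_\circ^{(n)}/n^\varrho$ and $\one^Th_\bullet^{(n)}/n^\varrho$.

The order of growth is immediate. Joining with the empty SS gives $U_{N+1}\ge U_N$ and $W_{N+1}\ge2U_N$, and Example~\ref{ex:silver} gives $U_{2N}\ge2^\varrho U_N$. Since $U_1=1$,
\begin{equation}\label{eq:order}
W_{n+1}\ge2U_n\ge2(n/2)^\varrho\qquad(n\ge1).
\end{equation}
The next two propositions estimate the constants. They are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:U}
For all $N\ge1$, we have $0.99278\,N^\varrho\le U_N\le N^\varrho$. The upper bound is attained when $N$ is a power of two.
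\end{proposition}

\begin{proposition}\label{prop:W}
Let $\omega=\sup_{0<\mu<1}2(1-\mu)^\varrho/(1-\mu^{\varrho/2})$. Then $W_N\le\omega N^\varrho$ for all $N\ge1$, and $2\bar\nu_\bullet\ge\omega\bar\nu_\circ$.
\end{proposition}

\begin{theorem}[Rate for the objective value]\label{thm:rate}
Gradient descent with $h_\bullet^{(n)}$ satisfies
\[
f_n-f_\star\le\bigl((2\bar\nu_\bullet)^{-1}+o(1)\bigr)\,n^{-\varrho}\cdot\tfrac12\|\x_0-\x_\star\|^2 .
\]
Moreover, $(2\bar\nu_\bullet)^{-1}<0.4239$.
\end{theorem}

\begin{proof}
By~\eqref{eq:order}, $\bar\nu_\bullet>0$, so the bound follows from Theorem~\ref{thm:finite}. Taking $\mu=0.32$ shows $\omega>2.3763$. The two propositions then give $2\bar\nu_\bullet>2.3763\cdot0.99278>2.3591>1/0.4239$.
\end{proof}

\section{SSs for the Gradient Norm}\label{sec:grad}

The third class of~\cite{ZJ} needs no further tool.

\begin{definition}
An SS $h\in\R_+^n$ is \emph{g-bounded} if $f_0-f_n\ge(\one^Th)\|\g_n\|^2$ for all $(f,\x_0)$. Equivalently, $E_n(W(h))\le f_0$ for all $(f,\x_0)$.
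\end{definition}

\begin{theorem}[Gradient bound]\label{thm:gb}
A g-bounded SS $h\in\R_+^n$ satisfies $\frac12\|\g_n\|^2\le(f_0-f_\star)/W(h)$, and this bound is attained.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:model} gives $f_\star=\ell_\star(\y_n)\le\hat f_n$, which proves the bound. In~\eqref{eq:huber} with $w=A(h)$, we have $\|\g_n\|=1/w$ and $f_0-f_\star=W(h)/(2w^2)$.
\end{proof}

The third rule is~\cite[Theorem~5.3]{ZJ}.

\begin{theorem}[A g-bounded and a primitive SS]\label{thm:GP}
Let $h_d$ be g-bounded and $h_b$ primitive, with $W=W(h_d)$ and $B=A(h_b)$. Let $t$ be the positive root of $W(B-t)=2t^2$. Then $\ConGP(h_d,h_b)=(h_d,1+t,h_b)$ is g-bounded.
\end{theorem}

\begin{proof}
The new SS $h_e$ has $W(h_e)=W+2B+2t$. Lemma~\ref{lem:descent} with $s=W$ gives $E_m(W(h_e))\le E_n(W)\le f_0$.
\end{proof}

Let $h_\blacktriangle^{(n)}$ be $h_\bullet^{(n)}$ read backwards.

\begin{theorem}[Rate for the gradient norm]\label{thm:grate}
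For every $n\ge0$, the SS $h_\blacktriangle^{(n)}$ is g-bounded. Gradient descent with it satisfies
\[
\tfrac12\|\g_n\|^2\le\frac{f_0-f_\star}{W_{n+1}}\le\bigl((2\bar\nu_\bullet)^{-1}+o(1)\bigr)\,n^{-\varrho}\,(f_0-f_\star),
\]
where the first bound is attained and $(2\bar\nu_\bullet)^{-1}<0.4239$.
\end{theorem}

\begin{proof}
Write $\tilde h$ for the reverse of $h$. Since~\eqref{eq:tPP} is symmetric in $A$ and $B$, the reverse of $\ConPP(h_a,h_b)$ is $\ConPP(\tilde h_b,\tilde h_a)$. By induction, every $\tilde h_\circ^{(n)}$ is primitive. Theorems~\ref{thm:PD} and~\ref{thm:GP} use the same equation for $t$, so the reverse of $\ConPD(h_a,h_d)$ is $\ConGP(\tilde h_d,\tilde h_a)$. The empty SS is g-bounded, and a second induction shows that every $h_\blacktriangle^{(n)}$ is too. Reversal preserves $W(h)$, so Theorems~\ref{thm:gb} and~\ref{thm:rate} finish the proof.
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:compare}

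Table~\ref{tab:compare} lists what each step requires in~\cite{ZJ} and here. The certificates themselves are not new. Lemma~\ref{lem:descent} restates~\cite[Lemma~3.5]{ZJ} for joining steps larger than one, and that lemma extends a one-step inequality of~\cite{TV}. The vector $u'$ in the proof of Theorem~\ref{thm:PD} is also the one found in~\cite{ZJ}. What we contribute is their derivation from Lemma~\ref{lem:M}, which removes the need to guess and verify multipliers. In~\eqref{eq:key}, the coefficients are simply the step lengths along the path from $\y_n$ to $\y_m$. In Theorem~\ref{thm:PD}, the parameter $A$ is chosen to remove $\|\g_n\|^2$ from~\eqref{eq:P}. This fixes $\lambda$, and~\eqref{eq:tPD} is then the condition for $\hat f_n$ to cancel.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Lemma numbers in the middle column refer to~\cite{ZJ}.}\label{tab:compare}
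\medskip
\begin{tabular}{@{}p{0.19\textwidth}p{0.46\textwidth}p{0.28\textwidth}@{}}
\toprule
Step & Zhang and Jiang~\cite{ZJ} & This paper\\
\midrule
Multi-step decrease & Lemma 2.3 and a computation in seven displays & The one-line estimate~\eqref{eq:key}\\[2pt]
$\ConPP$ & Lemma A.3, two rational identities, a sum of four relations & Lemma~\ref{lem:descent} with $s=A-t$, and additivity\\[2pt]
$\ConPD$ & Lemma 3.6 on three auxiliary parameters, a sum of four relations, a square completed in three vectors & Additivity and one dilation\\[2pt]
$\ConGP$ & Lemma A.4 and two rational identities & Lemma~\ref{lem:descent} with $s=W$\\[2pt]
From $\bar\nu_\circ$ to $\bar\nu_\bullet$ & The radical inequality of Lemma A.2 & Identity~\eqref{eq:mass}\\[2pt]
Constant $0.4239$ & Floating-point values of $\one^Th_\circ^{(n)}$ up to $n=2^{17}-2$ & Lemma~\ref{lem:means} and $U_2,U_3,U_4$\\
\bottomrule
\end{tabular}
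\end{table}

Grimmer, Shu and Wang~\cite{GSW} use slightly different classes, which also require tightness on a quadratic. They first convert each class to a certificate form; written out, \eqref{eq:D} and~\eqref{eq:P} are essentially these forms. They then treat the three rules by separate gluing computations. Their later paper~\cite{GSWr} quotes the symmetric rule and develops a randomized extension of it. The Fenchel--Young inequality in its Section~2.3 is the counterpart of~\eqref{eq:P} at $t=0$, with a convex function in place of our affine model. Keeping the model affine is what makes the three relations of Lemma~\ref{lem:M} exact identities. The rules of~\cite{ZJ2} are more general than those treated here, and some of their proofs use symbolic computation.

We do not claim a record for the constant: \cite{GSW} obtains the smaller value $0.42312$. Liu et al.~\cite{LCJW} take the rules as given, describe the oscillation of $U_N/N^\varrho$, and enclose its infimum by interval arithmetic. Our bound $0.99278$ is slightly below the value $0.9928$ observed numerically in~\cite{ZJ}. It can be checked on a pocket calculator, and it gives the same final constant $0.4239$.

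\section{Conclusion}\label{sec:con}

The three concatenation rules follow from the inequality $\ell_i(\y_j)\le\hat f_j$ and three identities for affine functions. They give the tight bounds~\eqref{eq:main} for every $n$, and the rate $O(n^{-\varrho})$ follows by doubling. The argument does not address the conjecture of~\cite{ZJ,GSW} that these SSs are exactly minimax optimal.

\appendix

\section{A Technical Lemma}\label{app:lemma}

The value of $A(h)$ produced by $\ConPP$ lies between $\sigma$ times two power means of the input values. The upper bound is equivalent to~\cite[Lemma~A.1]{ZJ}. One computation gives both bounds.

\begin{lemma}\label{lem:means}
Let $A,B>0$, let $t$ be the positive root of~\eqref{eq:tPP}, and let $C=A+B+t$. With $p=1/\sqrt2$,
\[
C^p\ge\sigma^p\,\frac{A^p+B^p}2,\qquad C^{1/\varrho}\le A^{1/\varrho}+B^{1/\varrho}.
\]
\end{lemma}

\begin{proof}
Assume $A\le B$, and put $a=A/C$ and $b=B/C$. Equation~\eqref{eq:tPP} says $Ct=AB$, so $a+b+ab=1$. We may therefore write
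\[
1+a=\sqrt2\,e^{-\tau},\qquad 1+b=\sqrt2\,e^{\tau},\qquad 0\le\tau<\tfrac12\ln2 .
\]
For $0<r<1$, regard $F=a^r+b^r$ as a function of $\tau$. Its derivative $r\bigl(b^{r-1}(1+b)-a^{r-1}(1+a)\bigr)$ has the sign of $S(\tau)=2\tau-(1-r)\ln(b/a)$. We have $S(0)=0$ and
\[
S'(\tau)=2-(1-r)\Bigl(1+\frac1{ab}\Bigr),\qquad ab=3-2\sqrt2\cosh\tau .
\]
Thus $S'$ is decreasing and $S$ is concave.

For $r=p$, we get $S'(0)=2-(1-p)(4+2\sqrt2)=0$. Hence $S\le0$ and $F\le F(0)=2\sigma^{-p}$, which is the first claim.

For $r=1/\varrho$, the function $F$ equals $1$ at $\tau=0$ and tends to $1$ at the other end of the interval. Once the concave function $S$ is negative, it stays negative. So $F$ cannot decrease and then increase. Hence $F\ge1$, which is the second claim.
\end{proof}

\section{Proofs of the Propositions in Section~\ref{sec:rate}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:U}]
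The second inequality of Lemma~\ref{lem:means} gives $U_N^{1/\varrho}\le N$ by induction. Since $U_{2N}\ge2^\varrho U_N$, equality holds at powers of two.

For the lower bound, let $p=1/\sqrt2$ and $q=p\varrho=0.8991239\ldots$, so that $\sigma^p=2^q$. Let $V$ be the piecewise linear function on $[1,\infty)$ that interpolates $V(N)=U_N^p$. The first inequality of Lemma~\ref{lem:means}, applied to the splits $N+N$ and $N+(N+1)$, gives
\[
V(2x)\ge2^qV(x)
\]
at $x=N$ and $x=N+\frac12$. Both sides are affine between consecutive such points, so this holds for all $x\ge1$. Consequently, a bound $V(x)\ge cx^q$ on $[2,4]$ extends to all $x\ge2$.

From $U_2=\sigma$, $U_3=\frac12\bigl(2+\sqrt2+\sqrt{10+8\sqrt2}\bigr)$ and $U_4=\sigma^2$, we get
\[
V(2)>1.86493,\qquad V(3)>2.67241,\qquad V(4)>3.47797 .
\]
The weighted arithmetic--geometric mean inequality states that $\alpha+\beta x\ge\bigl(\frac{\alpha}{1-q}\bigr)^{1-q}\bigl(\frac\beta q\bigr)^qx^q$ for $\alpha,\beta,x>0$. It yields
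\begin{align*}
V(x)&\ge0.24997+0.80748\,x\ge0.99489\,x^q\qquad(2\le x\le3),\\
V(x)&\ge0.25573+0.80556\,x\ge0.99505\,x^q\qquad(3\le x\le4).
\end{align*}
Therefore $U_N\ge0.99489^{\sqrt2}N^\varrho\ge0.99278\,N^\varrho$ for $N\ge2$. The case $N=1$ holds because $U_1=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
By~\eqref{eq:mass}, the value $W'=W(h_e)$ produced by $\ConPD$ satisfies $W'>W$ and $\sqrt{W'}\,(\sqrt{W'}-\sqrt W)=2A$. The left side increases with $W'$ on $[W,\infty)$. Definition~\ref{def:dp} therefore gives
\begin{equation}\label{eq:Wrec}
W_N\ge2U_{N-k}+\sqrt{W_NW_k}\qquad(1\le k<N),
\end{equation}
with equality at a maximizing split.

The ratio that defines $\omega$ tends to $2$ as $\mu\to0$ and to $0$ as $\mu\to1$, so $2\le\omega<\infty$. Suppose that $N$ is the least index with $W_N>\omega N^\varrho$. Then $N\ge2$, since $W_1=1$. For a maximizing split $k=\mu N$,
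\[
2U_{N-k}=W_N\bigl(1-\sqrt{W_k/W_N}\bigr)>\omega N^\varrho(1-\mu^{\varrho/2})\ge2(N-k)^\varrho .
\]
This contradicts Proposition~\ref{prop:U}. Hence $W_N\le\omega N^\varrho$ for all $N$, and $\bar\nu_\bullet$ is finite.

Now fix $\mu\in(0,1)$ and take $k=\lceil\mu N\rceil$ in~\eqref{eq:Wrec} for large $N$. Dividing by $N^\varrho$ and taking lower limits gives
\[
2\bar\nu_\bullet\ge2\bar\nu_\circ(1-\mu)^\varrho+2\bar\nu_\bullet\,\mu^{\varrho/2}.
\]
Solving for $2\bar\nu_\bullet$ and taking the supremum over $\mu$ yields $2\bar\nu_\bullet\ge\omega\bar\nu_\circ$.
\end{proof}

\end{document}
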